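\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\begin{document}

\title{A Short Proof of Joint Carrier and DOA Uniqueness for CaSCADE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wideband receiver often has to find both the carrier frequencies and the
directions of arrival (DOAs) of a few narrowband transmissions. The CaSCADE
system of Stein, Yair, Cohen and Eldar does so from the sub-Nyquist samples of
an L-shaped array. Its main guarantee is that $M+1$ sensors per axis determine
the carriers, DOAs and sampled waveforms of $M$ transmissions. The original
proof goes through cross-correlation matrices, a singular value decomposition
and a joint eigendecomposition. In this work, we prove the theorem by
substituting two explicit polynomials into one identity and then comparing
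coefficients at a single further sensor. No matrix and no earlier uniqueness
result is used. The argument reads only $M+2$ of the $2M+1$ sensors and allows
correlated transmissions, as long as their sampled waveforms are linearly
independent. The same identity gives the companion guarantees for a linear
array and for compressed sensing recovery, the latter without its spark
assumption.
\end{abstract}

\section{Introduction}

Locating transmissions in frequency and in space is a basic task of array
processing. In applications such as cognitive radio, the monitored band is too
wide to be sampled conveniently at its Nyquist rate. The modulated wideband
converter (MWC) \cite{mwc} lowers the rate by aliasing the spectrum to baseband.
The CaSCADE system \cite{cascade} places one MWC channel behind each sensor of
two orthogonal uniform linear arrays (ULAs), so that directions of arrival
(DOAs) can be recovered together with the carriers.

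The main result on this system is \cite[Theorem~4]{cascade}, which states that
the noiseless samples have only one explanation. Each axis reveals one
combination of carrier and angle per transmission, and the two lists must be
paired. The authors achieve this with a joint version of ESPRIT \cite{esprit},
building on \cite{gu}. In \cite{spawc}, the pairing is obtained from a trilinear
decomposition instead. A trilinear model is also used in \cite{wang} for a
different receiver, with uniqueness derived from Kruskal's theorem
\cite{kruskal}. All of these approaches first form correlation matrices and then
factor them.

For a single ULA, uniqueness conditions go back to \cite{bresler,wax}, and were
carried over to infinite sample sequences in \cite{gedalyahu}. These results
concern one parameter per source. An older tool is the annihilating polynomial
of Prony \cite{prony}, familiar from finite rate of innovation sampling
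\cite{fri}. In \cite{kumar}, it serves as an estimator on each axis of an
L-shaped array separately, with no treatment of pairing. In \cite{cuyt}, the
authors recover a multivariate exponential sum by solving a Prony problem along
one line and then linear systems for the other coordinates. A ULA with one extra
element off its axis appears in \cite{xiong}, in a study of local
identifiability.

In this work, we give a direct proof of \cite[Theorem~4]{cascade}. We borrow
Prony's polynomial, Lagrange's interpolation polynomials, and the idea of
treating one axis before the other, as in \cite{cuyt}. Our contribution is to
show that these suffice once they are applied to the sample sequences
themselves. We annihilate the samples with the polynomial of a \emph{competing}
solution, which forces its roots to be the true ones. The waveforms then label
the transmissions, so that no pairing step remains.

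Section~\ref{sec:model} recalls the signal model and the receiver.
Section~\ref{sec:main} contains the proof and compares it with earlier ones. Two
further guarantees from \cite{cascade} are derived in Section~\ref{sec:more}.

\section{Problem Formulation}
\label{sec:model}

\subsection{Signal Model}

We work in the setting of \cite[Section~V]{cascade}. The signal
\begin{equation}
u(t)=\sum_{i=1}^{M}s_i(t)e^{j2\pi f_it}
\label{eq:u}
\end{equation}
is bandlimited to $\mathcal{F}=[-f_{\text{Nyq}}/2,f_{\text{Nyq}}/2]$. Its $i$th
transmission has carrier $f_i\in\mathcal{F}$, DOA $\theta_i$ with
$|\theta_i|<90^\circ$, and electronic angles
\begin{equation}
\alpha_i=f_i\cos\theta_i,\qquad \beta_i=f_i\sin\theta_i .
\end{equation}

\begin{definition}
A signal \eqref{eq:u} belongs to $\mathcal{M}_2$ if the $s_i(t)$ are mutually
uncorrelated, zero mean, wide-sense stationary processes of powers
$\sigma_i^2>0$, the modulated transmissions occupy disjoint bands of width at
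most $B$, and each of the lists $(\theta_i)$, $(\alpha_i)$ and $(\beta_i)$ has
distinct entries.
\end{definition}

Both $\alpha_i$ and $\beta_i$ lie in $\mathcal{F}$. Since $\cos\theta_i>0$,
\begin{equation}
f_i=\operatorname{sgn}(\alpha_i)\sqrt{\alpha_i^2+\beta_i^2},\qquad
\theta_i=\tan^{-1}(\beta_i/\alpha_i).
\label{eq:polar}
\end{equation}
The second formula requires $f_i\neq0$. The DOA of a zero carrier has no effect
on the samples, and we regard it as undefined. This exception is unavoidable,
and is implicit in \cite{cascade}.

\subsection{System Description}

The array has sensors at distances $nd$, $0\le n\le N-1$, along each of the $x$
and $z$ axes. The sensor at the origin is shared. Every sensor multiplies its
input by the same periodic function $p(t)=\sum_l c_le^{j2\pi lf_pt}$, keeps the
band $[-f_p/2,f_p/2)$, and samples at rate $f_s=f_p$. As in \cite{cascade},
$c_l\ne0$ for $|l|\le L_0=\lceil f_{\text{Nyq}}/(2f_p)\rceil$.

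Let $w_i=(w_i[k])_{k\in\mathbb{Z}}$ be the response of this linear front-end to
$s_i(t)e^{j2\pi f_it}$. In the narrowband model, one step along the $x$ or $z$
axis multiplies the $i$th transmission by
\begin{equation}
\phi_i=e^{j2\pi d\alpha_i/c}\quad\text{or}\quad\psi_i=e^{j2\pi d\beta_i/c},
\end{equation}
respectively, where $c$ is the speed of light. The sample sequences are
therefore
\begin{align}
x_n&=\sum_{i=1}^{M}\phi_i^{\,n}w_i, & 0&\le n\le N-1,\label{eq:x}\\
z_n&=\sum_{i=1}^{M}\psi_i^{\,n}w_i, & 0&\le n\le N-1.\label{eq:z}
\end{align}
These are the equations $\mathbf{x}=\mathbf{A}_x\mathbf{w}$ and
$\mathbf{z}=\mathbf{A}_z\mathbf{w}$ of \cite{cascade}, written row by
row.\footnote{The shared sensor is our phase reference. If the exponents run over
$1,\dots,N$ instead, then the treatment of the $x$ axis below applies with
$\phi_iw_i$ in place of $w_i$, and the equation for $z_1$ is unchanged.}
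We treat each sequence as one element of a complex vector space, identifying
random sequences that agree almost surely.

The statistical model enters only through the following fact. It is also the
starting point in \cite{cascade}, where the correlation matrix $\mathbf{R}_w$ of
the $w_i$ is taken to be diagonal and invertible.

\begin{lem}
\label{lem:ind}
For $u(t)\in\mathcal{M}_2$, the sequences $w_1,\dots,w_M$ are linearly
independent.
\end{lem}
\begin{IEEEproof}
The variable $w_i[0]$ is the output at time zero of a filter applied to $s_i(t)$
alone. The gain of this filter at each occupied frequency is a single
coefficient $c_l$ with $|l|\le L_0$. Hence the $w_i[0]$ are mutually orthogonal,
and $\mathbb{E}|w_i[0]|^2\ge\sigma_i^2\min_{|l|\le L_0}|c_l|^2>0$.
\end{IEEEproof}

\section{Joint Carrier and DOA Recovery}
\label{sec:main}

\subsection{Uniqueness of the Solution}

By a \emph{solution} we mean any $M$ triples $(\hat f_i,\hat\theta_i,\hat w_i)$,
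with $\hat f_i\in\mathcal{F}$ and $|\hat\theta_i|<90^\circ$, that reproduce the
samples. We do not ask that its waveforms be uncorrelated or that its electronic
angles be distinct. Solutions that differ only in their order are identified.

\begin{thm}[{\cite[Theorem~4]{cascade}}]
\label{thm:main}
Suppose that $u(t)\in\mathcal{M}_2$ is sampled by the L-shaped array of $2N-1$
sensors with spacing $d$. If:
\begin{itemize}
\item (c1) $d<c/f_{\text{Nyq}}$
\item (c2) $N>M$,
\end{itemize}
then $(\boldsymbol{f},\boldsymbol{\theta},\mathbf{w})$ is the only solution of
\eqref{eq:x}--\eqref{eq:z}.
\end{thm}

\begin{IEEEproof}
By (c1), the map $\gamma\mapsto e^{j2\pi d\gamma/c}$ is one-to-one on
$\mathcal{F}$. In particular, the $\phi_i$ are distinct. Mark the quantities of
an arbitrary solution with hats. For any polynomial
$P(\zeta)=\sum_na_n\zeta^n$ of degree less than $N$, computing $\sum_na_nx_n$
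from \eqref{eq:x} in both ways gives
\begin{equation}
\sum_{i=1}^{M}P(\phi_i)\,w_i=\sum_{i=1}^{M}P(\hat\phi_i)\,\hat w_i .
\label{eq:key}
\end{equation}

\emph{Step 1.} Take $P(\zeta)=\prod_{l=1}^{M}(\zeta-\hat\phi_l)$, as (c2)
permits. The right side is zero, so linear independence of the $w_i$ gives
$P(\phi_i)=0$ for all $i$. The $M$ distinct numbers $\phi_i$ thus exhaust the
roots of $P$. After reordering, $\hat\phi_i=\phi_i$.

\emph{Step 2.} Take $P(\zeta)=\prod_{l\ne i}(\zeta-\phi_l)$. Only the $i$th term
survives on each side, and $P(\phi_i)\ne0$. Hence $\hat w_i=w_i$.

\emph{Step 3.} The two expressions for $z_1$ now read
$\sum_i\psi_iw_i=\sum_i\hat\psi_iw_i$. By linear independence,
$\hat\psi_i=\psi_i$.

It follows from (c1) that $(\hat\alpha_i,\hat\beta_i)=(\alpha_i,\beta_i)$, so the
carriers and DOAs agree by \eqref{eq:polar}.
\end{IEEEproof}

\subsection{Number of Sensors and Sampling Rate}

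The proof uses less than the theorem assumes. First, it reads only
$x_0,\dots,x_M$ and $z_1$, so $M+2$ sensors suffice in the absence of noise. With
$f_s=B$, their total rate is $(M+2)B$, compared with $(2M+1)B$ for the full
array. Second, the $\beta_i$ need not be distinct.

Third, the $w_i$ need only be linearly independent. The result therefore holds
for any transmissions, and any common linear front-end, for which $\mathbf{R}_w$
is invertible, whether or not it is diagonal. It also holds for a finite record
of $Q$ snapshots whenever the $M\times Q$ matrix $(w_i[k])$ has rank $M$.

\subsection{Comparison with Previous Proofs}

The proof in \cite{cascade} splits the array into four sub-arrays and stacks
three of their cross-correlation matrices. Diagonality of $\mathbf{R}_w$ is used
to factor the stack. A separate lemma, based on Vandermonde ranks and a singular
value decomposition (SVD), identifies its column space. A pseudoinverse then
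produces two matrices with common eigenvectors, and distinctness of the
eigenvalues yields the pairing. None of these stages is needed above; see
Table~\ref{tab:comp}. The trilinear route \cite{spawc} starts from the same
correlation matrices, and rests on a uniqueness theorem for tensor
decompositions.

One could also shorten the proof in \cite{cascade} by quoting the single-array
theorem of \cite{wax,gedalyahu} and finishing with our Step~3. That citation,
however, contains most of the difficulty. Written out for independent waveforms,
the usual subspace argument identifies the span of the snapshots with the range
of $\mathbf{A}_x$, compares this range with that of the competing steering
matrix, invokes the independence of $M+1$ Vandermonde vectors, and finally
inverts $\mathbf{A}_x$. Steps 1 and 2 exploit the same Vandermonde structure, but
replace these four stages by two substitutions.

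\begin{table}
\centering
\caption{Ingredients of the two proofs when $N=M+1$.}
\label{tab:comp}
\begin{tabular}{|l|c|c|}
\hline
 & Joint ESPRIT \cite{cascade} & This work\\
\hline\hline
Correlation matrices & three & none\\ \hline
Factorizations & SVD, eigendecomposition & none\\ \hline
Pairing & common eigenvectors & not needed\\ \hline
Waveforms $w_i$ & uncorrelated & lin.\ independent\\ \hline
Sensors used & $2M+1$ & $M+2$\\ \hline
\end{tabular}
\end{table}

\subsection{The Meaning of Uncorrelated Transmissions}

We have used the standard meaning of uncorrelated processes, namely
$\mathbb{E}[s_i(t)\bar s_l(t')]=0$ for all $t,t'$ and $i\ne l$. In
\cite{cascade}, the transmissions are called non coherent and uncorrelated, and
the formula is written only for $t=t'$. The following example shows that the
equal-time condition alone would make the theorem false, so our reading gives up
nothing that the proof in \cite{cascade} covers.

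Choose units in which $f_p=2$, $B=1$ and $f_{\text{Nyq}}=28$. Let
$c_{-4}=c_{-7}=-1$, and let $c_l=1$ for all other $|l|\le7$. For independent
standard complex Gaussian variables $\xi$ and $\eta$, the stationary processes
\[
s_\pm(t)=\xi e^{-j\pi t/2}\pm\eta e^{j\pi t/2}
\]
satisfy $\mathbb{E}[s_+(t)\bar s_-(t)]=0$. On the carrier $2m+1$, they leave the
filter as
\[
c_{-m}\,\xi e^{j3\pi t/2}\pm c_{-m-1}\,\eta e^{-j3\pi t/2}.
\]
Thus $s_+$ on carrier $1$ or $11$, and $s_-$ on carrier $7$ or $13$, all produce
the same sequence $w$. Place $s_+$ and $s_-$ at $(\alpha,\beta)=(1,0)$ and
$(11,\sqrt{48})$, or else at $(11,0)$ and $(1,\sqrt{48})$. The carriers are
$1,13$ in the first case and $11,7$ in the second. The two cases share their sets
of $\alpha$ values and of $\beta$ values, so \eqref{eq:x}--\eqref{eq:z} give
identical samples for every $N$.

\section{Further Recovery Guarantees}
\label{sec:more}

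\subsection{ULA Based MWC}

Suppose now that all transmissions have the same known DOA $\theta$, with
$\cos\theta\ne0$, and that only the $x$ axis is available. The waveforms may be
linearly dependent. One extra factor in Step~1 gives
\cite[Theorem~1]{cascade}, which is obtained there by quoting \cite{gedalyahu}.
Here $M$ counts the transmissions that are present, since an absent one has no
identifiable carrier.

\begin{thm}
Let $f_1,\dots,f_M\in\mathcal{F}$ be distinct, and let the nonzero sequences
$w_1,\dots,w_M$ span a space of dimension $r$. If:
\begin{itemize}
\item (c1) $d<c/(|\cos\theta|f_{\text{Nyq}})$
\item (c2) $N>2M-r$,
\end{itemize}
then $(\boldsymbol{f},\mathbf{w})$ is the only solution of \eqref{eq:x}.
\end{thm}
\begin{IEEEproof}
By (c1), the map $f\mapsto e^{j2\pi df\cos\theta/c}$ is one-to-one on
$\mathcal{F}$. Fix $i$, and extend $w_i$ to a basis $\{w_l:l\in I\}$ of the span.
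The polynomial
\[
P(\zeta)=\prod_{l=1}^{M}(\zeta-\hat\phi_l)\prod_{l\notin I}(\zeta-\phi_l)
\]
has degree $2M-r<N$. It turns \eqref{eq:key} into
$\sum_{l\in I}P(\phi_l)w_l=0$, so $P(\phi_i)=0$. The second product is nonzero at
$\phi_i$, and hence $\phi_i$ is one of the $\hat\phi_l$. This holds for each of
the $M$ distinct $\phi_i$, so after reordering $\hat\phi_i=\phi_i$ and
$\hat f_i=f_i$. Since $N>M$, Step~2 gives $\hat w_i=w_i$.
\end{IEEEproof}

\subsection{Compressed Sensing Approach}

We return to the L-shaped array and let the $\alpha_i$ and $\beta_i$ lie on a
finite grid $\Gamma\subset\mathcal{F}$ with at least two points. Let $\mathbf{G}$
have one column $\mathbf{g}(\alpha,\beta)$ for each point of $\Gamma^2$, namely
the array response $(1,\phi,\dots,\phi^{N-1},\psi,\dots,\psi^{N-1})^T$. The
correlation matrix of the sensor outputs is
\begin{equation}
\mathbf{R}=\mathbf{G}\operatorname{diag}(\boldsymbol{\rho})\mathbf{G}^H,
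\label{eq:cs}
\end{equation}
where $\boldsymbol{\rho}$ equals $\rho_i=\mathbb{E}|w_i[0]|^2>0$ at
$(\alpha_i,\beta_i)$ and is zero elsewhere.

In \cite[Theorem~5]{cascade}, uniqueness of $\boldsymbol{\rho}$ is derived under
the added assumption $\operatorname{spark}(\mathbf{G})=N+1$, where the spark is
the smallest number of linearly dependent columns. This assumption cannot hold
for $N\ge4$, because
\[
\mathbf{g}(\alpha,\beta)+\mathbf{g}(\alpha',\beta')
=\mathbf{g}(\alpha,\beta')+\mathbf{g}(\alpha',\beta).
\]
The next theorem shows that it can be dropped.

\begin{thm}
Let $u(t)\in\mathcal{M}_2$ have its electronic angles in $\Gamma$. Under
conditions (c1)--(c2) of Theorem~\ref{thm:main}, $\boldsymbol{\rho}$ is the only
solution of \eqref{eq:cs} with at most $M$ nonzero entries.
\end{thm}
\begin{IEEEproof}
Put $v_i=\rho_i(1,\bar\psi_i,\dots,\bar\psi_i^{N-1})$. These are nonzero
multiples of Vandermonde vectors with distinct nodes, and so are linearly
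independent. The entries of $\mathbf{R}$ that correlate $x_n$ with
$z_0,\dots,z_{N-1}$ form the vector $\sum_i\phi_i^{\,n}v_i$. Any other solution,
padded with zero weights to $M$ terms, expresses the same vector as
$\sum_i\hat\phi_i^{\,n}\hat v_i$. Hence \eqref{eq:key} holds with $v_i,\hat v_i$
in place of $w_i,\hat w_i$. Steps 1 and 2 give $\hat\phi_i=\phi_i$ and
$\hat v_i=v_i$ after reordering. The first two entries of $v_i$ then give
$\hat\rho_i=\rho_i$ and $\hat\psi_i=\psi_i$, and (c1) identifies the grid points.
\end{IEEEproof}

\section{Conclusion}

We proved the CaSCADE uniqueness theorem from one polynomial identity and the
linear independence of the sampled waveforms. The first axis determines one
electronic angle and the waveform of each transmission, and a single sensor on
the second axis then determines the other angle. As a result, $M+2$ sensors are
enough. The same identity covers the single ULA and the compressed sensing
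formulation. All of these statements concern noiseless samples, and we make no
claim about the accuracy of the smaller array in noise.

\end{document}
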